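\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{palatino,amsmath,amssymb,amsthm,natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Social Intelligence in Agents with Bounded Context:\\ A Classification of Repeated Matrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conversational agent acts on a window of recent turns, while its relationship with a user can last far longer. We ask how long this window must be for the agent to be \emph{socially intelligent}: to have low external regret against every partner, and to earn Pareto-optimal Nash payoffs in self-play. We study repeated two-player matrix games with finitely many private types. An agent knows its type, its seat and the stage number, and otherwise sees only the last $m$ joint actions. We prove that every such class of games has one of four levels. For large $m$, with constants depending on the games, the smallest achievable error (tolerance plus failure probability) is respectively $0$, $e^{-\Theta(m)}$, $m^{-3/2}$ up to a factor $\log m$, and $\Theta(1/m)$. The level depends on which strategies can be replaced by others without loss of payoff, since this freedom lets an agent store information in its own behavior.
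\end{abstract}

\noindent\textbf{Keywords:} Social Intelligence, Cooperation, Context Windows, Bounded Recall, No-Regret Learning

\section{Introduction}

Suppose that an editor, Dana, has worked with an AI assistant for a year. Some days she wants a brief report and some days a detailed one, and over the year the detailed reports have served her slightly better. The assistant sees only its last few hundred exchanges, which are too few to reveal so small a difference. Those exchanges also contain its own replies, however, and these were written when older evidence was still visible. Can the assistant pass what it has learned forward through its replies? And can it do so while Dana keeps adjusting to its behavior?

\citet{celikok2025} identify long histories and adaptive users as two central obstacles for conversational agents. They model a capable collaborator as \emph{socially intelligent}, meaning consistent (no-regret) against anyone and compatible with its peers, and they bound the data needed to learn to cooperate with such a population; see also \citet{loftin2024}. The agents in their model remember everything. This leaves open whether an agent with a finite context window can itself be socially intelligent, and how well.

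In this work, we answer that question for every class of two-player matrix games with a finite type space, for agents that know the stage number. Call a mixed strategy \emph{rigid} if no other mixed strategy does at least as well against every action of the partner. As the permitted error $\epsilon$ tends to zero, with the games fixed, the required window is determined by the most demanding type. It is
\begin{itemize}
\item bounded, if that type has a dominant action;
\item of order $\log(1/\epsilon)$, if it has no dominant action and no rigid strategy;
\item of order $\epsilon^{-2/3}$ up to a logarithmic factor, if it has no dominant action and has rigid strategies, all of them pure;
\item of order $1/\epsilon$, if it has a rigid strategy that is not pure.
\end{itemize}
For example, if every reply has a paraphrase with exactly the same payoffs, a logarithmic window suffices. If no reply is dominant, a single irreplaceable reply makes the requirement polynomial. The lower bounds use adaptive partners, and hold however the agent was trained.

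Approximate no-regret play with bounded recall is possible \citep{lehrer2009}, although natural dynamics can fail to achieve it \citep{zapechelnyuk2008}. The closest quantitative result is that of \citet{schneider2024}. For learners that see only their last $m$ reward vectors, they show that the optimal worst-case average regret with $N$ actions is of order $\sqrt{\log N/m}$. A conversational agent also sees its own past actions, and all four of our rates decay faster in $m$. \citet{mohri2026} study when a next-token predictor with bounded context can be modified to have low regret. \citet{peng2023} study learners with a limited private memory, which costs nothing to write to. The use of actions to encode history is a known device in repeated games \citep{lehrer1988,barlo2009}. Our contribution is to determine what this device is worth in each game. The result resembles in form the classification of partial monitoring games \citep{bartok2014}, though the criterion and the proofs are different.

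\section{Preliminaries}

Two agents share a set $\mathcal A$ of $N\ge2$ actions. Each has a private type from a finite set $\Theta$. An agent of type $\theta$ who plays $a$ against $b$ receives $G(\theta)_{ab}\in[0,1]$. We write $\mathcal G$ for this class of games. At each stage $t=1,2,\dots$ the agents move simultaneously, and both actions are observed. An \emph{agent} maps its seat (1 or 2), its type and the history to a mixed strategy $p_t\in\Delta(\mathcal A)$, from which its action $a_t$ is drawn with fresh randomness. We write $b_t$ for its partner's action.

\begin{definition}[Context window]
An agent has \emph{window} $m$ if $p_t$ depends only on its seat, its type, $t$, and the joint actions at stages $\max\{1,t-m\},\dots,t-1$.
\end{definition}

Such an agent has no hidden state. Its partner is unrestricted. When the type is fixed, we write $G$ for its matrix, $G_a$ for row $a$, and $g_t=(G_{ab_t})_{a\in\mathcal A}$ for the payoff vector at stage $t$. The pure strategy $a$ is $e_a$. A \emph{Pareto-optimal Nash equilibrium} (PONE) is a Nash equilibrium of the stage game such that no other equilibrium is strictly better for both agents. The letters $c$ and $C$ denote positive constants that depend only on $\mathcal G$ and may change between occurrences.

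\section{Social Intelligence with Bounded Context}

We use the criteria of \citet{celikok2025}, which build on those of \citet{powers2004}.

\begin{definition}[Social intelligence]
An agent is $(\delta,\epsilon,T)$-\emph{consistent} if, for every seat, type and partner strategy, its regret
\[
R_T=\max_{k\in\mathcal A}\sum_{t=1}^T\ip{g_t}{e_k-e_{a_t}}
\]
is at most $\epsilon T$ with probability at least $1-\delta$. Two agents are $(\delta,\epsilon,T)$-\emph{compatible} if, for every joint type, with probability at least $1-\delta$ there is a PONE whose payoff to each agent exceeds that agent's average payoff over $T$ stages by at most $\epsilon$. An agent is $(\delta,\epsilon,T)$-\emph{socially intelligent} if it is consistent and compatible with itself.
\end{definition}

Let $\epsilon^*(m)$ be the infimum of $\delta+\epsilon$ over all horizons $T$ and all $(\delta,\epsilon,T)$-socially intelligent agents with window $m$.

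\begin{definition}[Rigidity and level]
A \emph{replacement} for $x\in\Delta(\mathcal A)$ is a strategy $q\ne x$ with $q^\top G\ge x^\top G$ in every coordinate. We call $x$ \emph{rigid} if it has no replacement. The matrix $G$ has \emph{level} 0 if it has a dominant action, that is, an $i$ with $G_i\ge G_a$ for all $a$. Otherwise it has level 1 if no strategy is rigid, level 2 if rigid strategies exist and all are pure, and level 3 if some rigid strategy is not pure. The level of $\mathcal G$ is the largest level of any $G(\theta)$.
\end{definition}

If $x$ is rigid, so is any $x'$ whose support is contained in that of $x$. Indeed, a replacement $q$ for $x'$ would give the replacement $x+s(q-x')$ for $x$, for small $s>0$. The level can therefore be computed by linear programming, by testing pure strategies and uniform mixtures of two actions.

All four levels occur. Suppose Dana has two possible needs, and the brief and detailed reports have payoff rows $(1,0)$ and $(0,1)$. This game has level 3. Adding a paraphrase of one report (a duplicate row), or a compromise $(\frac12,\frac12)$, gives level 2. Adding paraphrases of both reports gives level 1, and adding the row $(1,1)$ gives level 0. Columns can be duplicated to keep these matrices square.

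\begin{theorem}[Classification]\label{thm:main}
Let $\mathcal G$ have a finite type space. For all sufficiently large $m$,
\[
\begin{array}{ll}
\epsilon^*(m)=0 & \text{at level 0},\\[2pt]
e^{-Cm}\le\epsilon^*(m)\le e^{-cm} & \text{at level 1},\\[2pt]
c\,m^{-3/2}\le\epsilon^*(m)\le C\,m^{-3/2}\log m & \text{at level 2},\\[2pt]
c/m\le\epsilon^*(m)\le C/m & \text{at level 3}.
\end{array}
\]
\end{theorem}

The lower bounds are Theorem~\ref{thm:lower}, and use consistency alone. The upper bounds follow from Theorems~\ref{thm:three} and~\ref{thm:two} by letting $\delta\to0$. In each case one agent works for all sufficiently long horizons. Thus, with finitely many types, compatibility does not change the rate, except possibly within the logarithmic gap at level 2.

\subsection{Theoretical Limits of a Finite Window}

The partner in our lower bounds keeps the agent nearly indifferent between two actions. It secretly chooses a mixture of the two, and tilts its play against any departure from that mixture. An agent with low regret must then reproduce the secret from its window. We first find the point of indifference.

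\begin{lemma}\label{lem:kink}
Let $G$ have level at least 1. There are actions $i\ne j$, a strategy $y$ of full support, and a vector $w$ with coordinate sum zero, such that the numbers
\[
\ell_a=\ip{G_i-G_a}{y},\qquad f_a=\ip{G_a-G_i}{w}
\]
satisfy $\ell_a\ge0$ for all $a$, $\ell_j=0$ and $f_j=1$. At level 2 we can also ensure that $f_a>0$ whenever $a\neq i$ and $\ell_a=0$. At level 3 we can ensure that $\ell_a>0$ for all $a\notin\{i,j\}$.
\end{lemma}

\begin{proof}
Let $x$ be rigid with support $S$, and let $i\in S$. We claim that $S$ is exactly the set of best responses to some $y$ of full support. Otherwise the system
\[
y>0,\qquad \ip{G_i-G_a}{y}>0\ \ (a\notin S),\qquad \ip{G_i-G_a}{y}=0\ \ (a\in S)
\]
is infeasible. By Motzkin's theorem of the alternative, $\nu+\sum_{a\ne i}d_a(G_i-G_a)=0$ for some vector $\nu$ and numbers $d_a$, where $\nu$ and $(d_a)_{a\notin S}$ are nonnegative and not both zero. Put $d_i=-\sum_{a\ne i}d_a$. Then $d^\top G=\nu^\top\ge0$, and $x+sd$ is a strategy for small $s>0$. Rigidity forces $d=0$ and hence $\nu=0$, a contradiction.

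At level 3, apply the claim to a rigid strategy with support $\{i,j\}$. Rigidity implies $G_i\neq G_j$. As these rows tie against $y>0$, some column $b$ has $G_{jb}>G_{ib}$. Take $w$ to be a positive multiple of $e_b-y$.

At levels 1 and 2, take $y_0$ of full support and a best response $i$ to it. At level 2, use the claim to make $i$ the unique best response. Since $i$ is not dominant, it fails to be a best response to some $y_1$. Let $y$ be the last point of the segment from $y_0$ to $y_1$ at which $i$ is a best response. Then $y$ has full support, and some $j$ ties with $i$ at $y$ and beats it beyond $y$. Take $w$ to be a positive multiple of $y_1-y_0$. At level 2, any $a\ne i$ that ties with $i$ at $y$ is strictly worse at $y_0$, so $f_a>0$.
\end{proof}

Levels 1 and 2 require exact redundancy. If the rows of $G$ are distinct and no three are collinear, three-way ties have codimension at least two, and the segment above can be chosen to avoid them. Any $q$ that does as well as $(e_i+e_j)/2$ in every column is then supported on $\{i,j\}$. Since $y>0$, it has the same payoff vector, and so it is the same strategy. Hence almost every matrix has level 0 or 3.

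\begin{theorem}\label{thm:lower}
Let $m,T\ge1$. If an agent with window $m$ is $(\delta,\epsilon,T)$-consistent, then $\delta+\epsilon$ is at least $cN^{-4m}$, $cm^{-3/2}$ or $c/m$ when $\mathcal G$ has level 1, 2 or 3 respectively.
\end{theorem}

\begin{proof}
Fix a seat and a type of maximal level, and apply Lemma~\ref{lem:kink}. Extend $\ell$ and $f$ linearly to mixed strategies. Given $\beta\in[0,1]$ and a small odd nondecreasing function $\kappa$, let the partner play
\[
y_t=y+\kappa(r_t)\,w,\qquad r_t=\beta-f(p_t).
\]
This is a valid strategy because $p_t$ is a function of the public history. The conditional expected regret at stage $t$ against $u=(1-\beta)e_i+\beta e_j$ is
\begin{equation}\label{eq:rho}
\rho_t=(u-p_t)^\top Gy_t=\ell(p_t)+\kappa(r_t)\,r_t\ \ge0 .
\end{equation}
Consistency gives $\sum_{t\le T}\E\rho_t\le\E R_T\le(\delta+\epsilon)T$.

\emph{Level 1.} Take $\kappa(r)=\lambda r$ for a small constant $\lambda>0$. At each stage, $f(p_t)$ lies in a set of at most $N^{2m}$ values that does not depend on $\beta$. At least half of all $\beta\in[0,1]$ are at distance $N^{-2m}/4$ or more from this set. Averaging \eqref{eq:rho} over $\beta$ gives $\delta+\epsilon\ge\lambda N^{-4m}/32$.

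For the other levels we compare two values of $\beta$. Let $S=\{i\}$ at level 2 and $S=\{i,j\}$ at level 3, and let $u_0$ be uniform on $S$. Let $P$ be the law of the window at stage $t$, and $Q$ the law of equally many independent draws from $u_0\otimes y$. Let $\tilde p_s$ be $p_s$ with its mass outside $S$ moved to $i$. With sums over the stages $s$ in the window,
\begin{equation}\label{eq:tv}
\|P-Q\|_{\rm TV}\le\sum_s\E\,p_s(S^c)+\Big(\sum_s\E\big[\chi^2(\tilde p_s\|u_0)+\chi^2(y_s\|y)\big]\Big)^{1/2}.
\end{equation}
To see this, edit the recorded window by changing each of the agent's actions outside $S$ to $i$. The first sum bounds the probability of an edit. Given the full past, the edited pair at stage $s$ has law $\tilde p_s\otimes y_s$. By the chain rule, convexity and $\mathrm{KL}\le\chi^2$, the second sum bounds the KL divergence of the edited window from $Q$. Pinsker's inequality then gives \eqref{eq:tv}. Write $W=\sum_s\E\rho_s$, and let $\zeta>0$ be a small constant.

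\emph{Level 2.} Take $\beta\in\{0,d\}$ with $d=\zeta/m$, and $\kappa(r)=\mu\,\mathrm{sign}(r)$ with $\mu=\zeta/\sqrt m$. By Lemma~\ref{lem:kink}, $C\ell_a+f_a\ge c$ for every $a\ne i$, while $\ell_i=f_i=0$. Therefore
\[
p_s(S^c)\le C\big(\ell(p_s)+|f(p_s)|\big)\le C(d+\rho_s/\mu).
\]
Also $\tilde p_s=u_0$ and $\chi^2(y_s\|y)\le C\mu^2$. So $\|P-Q\|_{\rm TV}\le C(\zeta+W/\mu)$.

\emph{Level 3.} Take $\beta\in\{\frac12,\frac12+d\}$ with $d=\zeta/\sqrt m$, and $\kappa(r)=\lambda r$. Now $p_s(S^c)\le C\rho_s$, $r_s^2\le C\rho_s$, and $|p_s(j)-\frac12|\le d+|r_s|+Cp_s(S^c)$. Both $\chi^2$ terms are at most $C(d^2+\rho_s)$. So $\|P-Q\|_{\rm TV}\le CW+C\sqrt{\zeta^2+W}$.

In both cases put $\rho^*=\kappa(d/2)\,d/2$. This equals $\zeta^2m^{-3/2}/2$ at level 2 and $\lambda\zeta^2/(4m)$ at level 3. The constants in the two bounds on $\|P-Q\|_{\rm TV}$ do not depend on $\zeta$, so we can fix $\zeta$ such that $W\le m\rho^*$ implies $\|P-Q\|_{\rm TV}\le\frac14$.

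Let $\bar\rho_t$ be the sum of $\E\rho_t$ over the two values of $\beta$. If $\sum_s\bar\rho_s\le m\rho^*$, the two laws of the window are within $\frac12$ of each other. The number $f(p_t)$ is a function of the window, and is at least $d/2$ from one of the two values. The two probabilities of $|r_t|\ge d/2$ therefore sum to at least $\frac12$, and $\bar\rho_t\ge\rho^*/2$. Thus, at every stage,
\[
2\bar\rho_t+\frac1m\sum_{s=\max\{1,t-m\}}^{t-1}\bar\rho_s\ge\rho^* .
\]
Summing over $t\le T$ gives $3\sum_t\bar\rho_t\ge T\rho^*$, and so $\delta+\epsilon\ge\rho^*/6$.
\end{proof}

The exponent $3/2$ combines two things that a window fails to record. An action used with probability well below $1/m$ is usually absent from it, and a bias well below $m^{-1/2}$ in the partner's play cannot be detected from it.

\subsection{Upper Bounds for Social Cooperation}

Throughout this section $m$ is large. We divide time into blocks of $L=4\lfloor m/16\rfloor$ stages, so that the window always contains the current block so far and the three blocks before it.

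\paragraph{Conventions.}
As in \citet{loftin2024}, the agents exchange types, follow a convention, and fall back on a no-regret rule if it is broken. Here they must also recognize the convention after the exchange has left the window.

For each joint type fix a PONE $(\sigma_1,\sigma_2)$ and let $z=\sigma_1\otimes\sigma_2$. For each distinct $z$ fix a deterministic \emph{schedule}. At stage $t$ it prescribes a joint action $o$ maximizing $tz(o)-n_{t-1}(o)$, where $n_t(o)$ counts the uses of $o$ up to stage $t$. The maximum is positive, so only joint actions in the support of $z$ are used. The deficits $tz(o)-n_t(o)$ stay above $-1$ and sum to zero. With $D=4N^2$, every interval $I$ and every $\phi:\mathcal A^2\to[-1,1]$ therefore satisfy
\begin{equation}\label{eq:disc}
\Big|\sum_{t\in I}\phi(o_t)-|I|\,\E_z\phi\Big|\le D .
\end{equation}
In particular, for large $L$, schedules of distinct $z$ cannot agree on $L-1$ consecutive stages.

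In the first $\lceil\log_N|\Theta|\rceil$ stages the agent spells out its type. Until the end of block 3 it then plays its part of the schedule for the announced types, reading an invalid announcement as a default type. Call $z$ \emph{admissible} if it belongs to a joint type in which the agent's seat has its true type. Write $\sigma^z$ for the agent's own marginal under $z$.

A stage in block $n\ge4$ is \emph{locked on $z$} if $z$ is admissible and all play since the start of block $n-2$ agrees with its schedule. At most one $z$ qualifies, and the agent plays its part of that schedule. The locked stages of a block form an initial segment. A block $n\geq 4$ with no locked stage is \emph{free}. A \emph{spell} is a maximal interval of stages locked on the same $z$.

\begin{lemma}\label{lem:lock}
Whatever the agent does at unlocked stages after block 3:
\begin{enumerate}
\item[(a)] in self-play, each agent's total payoff is at least $T$ times its PONE payoff, minus $C$;
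\item[(b)] a spell adds at most $D$ to the regret against any action;
\item[(c)] a spell on $z$ begins at the start of block 4, or just after a free block that agrees with the schedule of $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
In self-play the schedule is followed forever after the announcements, so (a) follows from \eqref{eq:disc}. So does (b), because $z$ is a product distribution under which $\sigma^z$ is a best response. For (c), suppose the spell begins with block $n+1\ge5$. Then blocks $n-1$ and $n$ agree with $z$. If block $n$ were not free, it would begin locked on $z$ and stay locked to its end, contradicting maximality.
\end{proof}

Compatibility is thus settled, and it remains to choose the play at unlocked stages. A type of level 0 can simply play a dominant action. By (c) and \eqref{eq:disc}, any spell that follows a free block prescribes only that action. Its regret is then at most $3L+D$ at every horizon, which proves the level 0 case of Theorem~\ref{thm:main}.

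\paragraph{Resampling strategy.}
Our first fallback works in every game. It starts each free block from a weighted average of its own actions in the previous block, and runs projected gradient ascent with increasing step sizes. Let $n=L-1$ and
\[
V_k=(1-k^2/n^2)^{2/3}\quad(0\le k\le n),\qquad \alpha_k=V_{k-1}-V_k .
\]
We have $1-V_k\ge\frac{2k^2}{3n^2}$, $V_k\ge(\frac{n-k}{n})^{2/3}$ and $\alpha_k\le\frac{2k}{n^2}(\frac{n-k+1}{n})^{-1/3}$. Hence
\begin{equation}\label{eq:weights}
\sum_{k=1}^{n}\frac{\alpha_k^2}{1-V_k}\le\frac{18}{n},\qquad\sum_{k=1}^{n-1}\frac1{V_k}\le3n .
\end{equation}
In a free block, with stages numbered from 1, the agent acts as follows.
\begin{enumerate}
\item Set $x_1=\sum_{k\le n}\alpha_ke_{a'_k}$, where $a'_k$ was its $k$th action in the previous block.
\item For $k\le n$, play $x_k$. For $k<n$, let $x_{k+1}$ be the Euclidean projection of $x_k+g_k/(LV_k)$ onto $\Delta(\mathcal A)$.
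\item At stage $L$, if the block so far agrees with an admissible schedule, play an action that this schedule does not prescribe.
\end{enumerate}
At all other unlocked stages it plays a fixed action.

\begin{theorem}\label{thm:three}
For any $\mathcal G$ with finite type space and all large $m$, this agent has window $m$ and is $(\delta,C/m,T)$-socially intelligent for all $\delta\in(0,1)$ and $T\ge m^2\log(2/\delta)$.
\end{theorem}

\begin{proof}
By step 3 and Lemma~\ref{lem:lock}(c), there is at most one spell. Apart from it and at most $4L$ other stages, play consists of consecutive free blocks. Fix a pure strategy $u$. Within a free block put
\[
\hat x_k=\frac{1}{1-V_k}\sum_{l\le k}\alpha_le_{a_l},\qquad
\Psi_k=(1-V_k)\|\hat x_k-u\|_2^2+V_k\|x_{k+1}-u\|_2^2,
\]
omitting terms of weight zero. Then $0\le\Psi_k\le2$, and $\Psi_n$ equals $\Psi_0$ of the next block.

The vector $e_{a_k}$ has conditional mean $x_k$ and total variance at most 1. By convexity,
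\[
(1-V_k)\|\hat x_k-u\|_2^2\le(1-V_{k-1})\|\hat x_{k-1}-u\|_2^2+\alpha_k\|x_k-u\|_2^2+\frac{\alpha_k^2}{1-V_k}+M_k,
\]
where $M_k$ is the left side minus its conditional mean, and $|M_k|\le4\alpha_k$. Projection does not increase the distance to $u$, so for $k<n$,
\[
\Psi_k-\Psi_{k-1}\le-\frac2L\ip{g_k}{u-x_k}+\frac{N}{L^2V_k}+\frac{\alpha_k^2}{1-V_k}+M_k .
\]
For $k=n$ the same holds without the first two terms on the right.

Multiply by $L/2$ and sum over all free blocks. By \eqref{eq:weights}, the error terms and the last two stages contribute at most $C$ per block, and $\sum_k(L\alpha_k)^2\le CL$. Apply Azuma's inequality to $\sum LM_k$, for each of the $N$ choices of $u$, and to $\sum\ip{g_k}{x_k-e_{a_k}}$. With probability at least $1-\delta$,
\[
R_T\le C\big(L+T/L+\sqrt{T\log(2/\delta)}\big)\le CT/m .
\]
Compatibility follows from Lemma~\ref{lem:lock}(a).
\end{proof}

\paragraph{A learner that forgets near pure strategies.}
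At levels 1 and 2 the agent will run a slow no-regret learner, and use replacements to transmit the learner's state from one block to the next. At level 2 this channel vanishes near a rigid pure strategy. We therefore need a learner whose state, near a pure strategy, can either be transmitted cheaply or be recovered from the partner's actions alone.

According to the level of $\mathcal G$, set
\[
\text{level 1:}\quad\eta=e^{-\gamma L},\ \ \omega=1;\qquad\quad
\text{level 2:}\quad\eta=\frac{\log L}{L^{3/2}},\ \ \omega=\frac{A\log L}{L}.
\]
The small constant $\gamma\le1$ and the large constant $A$ are fixed below. In both cases $\eta/\omega\to0$ and $\eta L\to0$. Types of level 0 play as described above, and all other types use these parameters.

Let $h(s)=s^2/2$ for $s\le\frac12$ and $h(s)=s/2-\frac18$ for $s\ge\frac12$. Let $\psi(x)=\sum_ah(x_a)$, with Bregman divergence $B(u,x)=\psi(u)-\psi(x)-\ip{\nabla\psi(x)}{u-x}$. Note that $B$ is nonnegative, bounded, and Lipschitz in $x$. The learner takes the mirror ascent step \citep{beck2003}
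\[
U(x,g)=\arg\max_{x'\in\Delta(\mathcal A)}\big\{\eta\ip{g}{x'}-B(x',x)\big\}.
\]

\begin{lemma}\label{lem:mirror}
For small $\eta$ and $g\in[0,1]^N$, the point $x'=U(x,g)$ is unique, $\|x'-x\|_1\le C\eta$, and
\begin{equation}\label{eq:md}
\ip{g}{u-x}\le\frac{B(u,x)-B(u,x')}{\eta}+C\eta\qquad\text{for all }u\in\Delta(\mathcal A).
\end{equation}
If $x_i\ge\frac23$, then for all $j\ne i$,
\begin{gather}
x'_j=\big(x_j+\eta(g_j-g_i)\big)^+,\label{eq:queue}\\
B(e_i,x)=\tfrac12\textstyle\sum_{a\ne i}x_a^2,\qquad B(e_j,x)=\tfrac12-x_j+B(e_i,x).\label{eq:breg}
\end{gather}
\end{lemma}

\begin{proof}
At most one coordinate of a strategy exceeds $\frac12$. A vector $d$ with sum zero has $\sum_{a\ne k}d_a^2\ge\|d\|_2^2/N$ for every $k$. So $\psi$ is $(1/N)$-strongly convex on the simplex, and $x'$ is unique. Optimality gives, for every strategy $u$,
\[
\eta\ip{g}{u-x'}\le\ip{\nabla\psi(x')-\nabla\psi(x)}{u-x'}=B(u,x)-B(u,x')-B(x',x).
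\]
Taking $u=x$ bounds the step, and \eqref{eq:md} follows. If $x_i\ge\frac23$, then $x_i$ and $x'_i$ lie in the linear part of $h$, and all other coordinates lie in the quadratic part. After eliminating $x'_i$, the objective is, up to a constant, $\sum_{j\ne i}[\eta(g_j-g_i)x'_j-\frac12(x'_j-x_j)^2]$. This gives \eqref{eq:queue}. Substitution gives \eqref{eq:breg}.
\end{proof}

Near $e_i$, each remaining coordinate thus follows its own monotone recursion, driven by the partner's actions. Once it touches zero, its initial value no longer matters.

\paragraph{Signalling through replacements.}
Let $\mathcal X$ be the set of strategies whose coordinates are multiples of $1/\lceil\eta^{-2}\rceil$. Then $\log|\mathcal X|\le C\log(1/\eta)$, and every strategy is within $N\eta^2$ of $\mathcal X$ in $\ell_1$. Number the stages of a block $1,\dots,L$. A start state $\xi\in\mathcal X$ and the partner's actions define a \emph{trajectory} $x_1=\xi$, $x_{t+1}=U(x_t,g_t)$, with \emph{end state} $x_{L+1}$. We turn it into play in three steps.

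First we lift small coordinates. At level 2, say that $\xi$ is \emph{near} $i$ if $\xi_i\ge\frac34$. In that case call $j\ne i$ \emph{alive} at $t$ if $x_{s,j}>0$ for all $1\le s\le t$, and put
\[
v_t=x_t+\sum_{j\text{ alive at }t}(\omega-x_{t,j})^+(e_j-e_i).
\]
Since $\eta L\to0$ and $\omega\to0$, we have $x_{t,i}\ge v_{t,i}\ge\frac23$ throughout the block. In all other cases, including level 1, put $v_t=x_t$. Always,
\begin{equation}\label{eq:slow}
\|v_{t+1}-v_t\|_1\le C\eta\quad\text{for all but at most $N$ stages $t$ of the block.}
\end{equation}
At level 2, the trajectory is \emph{silent at} $i$ if $\xi$ is near $i$ and nothing is alive at stage $L$. By monotonicity of \eqref{eq:queue}, it then has the same end state as the trajectory from $e_i$. All other trajectories are \emph{active}. At level 2, the second largest coordinate of $v_t$ is at least $\omega$ at every stage of an active trajectory. Indeed, either some coordinate stays alive, or $\xi$ is near no action and all coordinates stay below $\frac45$.

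Second, we define a replacement $F(v)$. Let $i$ and $j$ index the largest and second largest coordinates of $v$. At level 1 each $e_i$ has a replacement $q_i$, and at level 2 each $(e_i+e_j)/2$ has a replacement $q_{ij}$. Put, respectively,
\[
F(v)=v+v_i(q_i-e_i)\qquad\text{or}\qquad F(v)=v+v_j(2q_{ij}-e_i-e_j).
\]
Then $F(v)$ is a strategy and $F(v)^\top G\ge v^\top G$. Let $H$ be the Hellinger distance, $H^2(p,q)=1-\sum_a\sqrt{p_aq_a}$, which satisfies $\frac18\|p-q\|_1^2\le H^2(p,q)\le\frac12\|p-q\|_1$. On an active trajectory,
\begin{equation}\label{eq:signal}
H^2(F(v_t),v_t)\ge c\,\omega .
\end{equation}
At level 1 this holds because $v_i\ge1/N$. At level 2, the vector $d=2q_{ij}-e_i-e_j$ is nonzero with sum zero, so $d_k\ne0$ for some $k\ne i$. As $v_k\le v_j$ and $F(v)_k\le3v_j$, we get $(\sqrt{F(v)_k}-\sqrt{v_k})^2\ge v_jd_k^2/8$.

Third, give each $\xi\in\mathcal X$ a codeword in $\{0,1\}^K$, where $K=L/4$. We require that for each ordered pair $\xi\ne\xi'$, at least $K/8$ positions hold a 1 for $\xi$ and a 0 for $\xi'$. By Hoeffding's inequality, random codewords fail with probability at most $|\mathcal X|^2e^{-K/32}$, which is below 1 for small $\gamma$ and large $L$. The \emph{play} of the trajectory is
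\[
p_t=\begin{cases}F(v_t)&\text{if $t=2k$ with $k\le K$, and bit $k$ of the codeword of $\xi$ is 1},\\ v_t&\text{otherwise.}\end{cases}
\]
It depends only on $\xi$ and on the partner's earlier actions in the block.

\begin{lemma}[Separation]\label{lem:sep}
There is $c_0>0$, independent of $\gamma$ and $A$, such that the following hold with $\Lambda=c_0\omega L$, for large $L$ and every sequence of partner actions.
\begin{enumerate}
\item[(a)] If two trajectories have different end states, their plays satisfy $\sum_tH^2(p_t,p'_t)\ge\Lambda$.
\item[(b)] If a trajectory is not silent at $a$, then $\sum_tH^2(p_t,e_a)\ge\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), suppose first that one trajectory, say the unprimed one, is active. Take a position $k$ at which its bit is 1 and the other bit is 0, and let $t=2k-1$. By the triangle inequality,
\[
H(F(v_{t+1}),v_{t+1})\le H(p_{t+1},p'_{t+1})+H(v'_{t+1},v'_t)+H(p'_t,p_t)+H(v_t,v_{t+1}).
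\]
By \eqref{eq:slow}, the second and fourth terms are at most $C\sqrt\eta=o(\sqrt\omega)$ at all but $2N$ positions. By \eqref{eq:signal}, each of the at least $K/8-2N$ remaining positions contributes at least $c\omega$ to the sum.

If both trajectories are silent, they are silent at different actions $i$ and $i'$, since their end states differ. Throughout the second half of the block, $p_t(i)\ge\frac23$ and $p'_t(i)\le\frac13$. The sum is then at least $L/36$.

For (b), repeat both arguments with $p'_t=v'_t=e_a$ and the all-zero codeword. Every codeword of $\mathcal X$ has at least $K/8$ ones.
\end{proof}

\paragraph{Decode-then-continue strategy.}
For admissible $z$, define $\bar x^z_t$ by starting from $\sigma^z$ at stage 1 of the game and applying $U$ along the partner's actions in the schedule of $z$. This depends only on $z$, $t$ and the agent's seat and type. If $\sigma^z=e_a$, then \eqref{eq:disc} and \eqref{eq:queue} give, by induction,
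\begin{equation}\label{eq:canon}
\bar x^z_{t,j}\le D\eta\qquad\text{for all $t$ and all $j\ne a$.}
\end{equation}
Indeed, $\bar x^z_{t,j}/\eta$ is a sum of $g_{s,j}-g_{s,a}$ over an interval of the schedule, and $a$ is a best response under $z$. In block $n\ge4$ the agent acts as follows, breaking all ties by a fixed rule.
\begin{enumerate}
\item If the block begins locked on $z$, at stage $t$, start from $x_t=\bar x_t^z$ and update by $U$. Follow the schedule while locked, and play the current state afterwards.
\item If the block is free, estimate the end state of block $n-1$. For $n=4$, use any fixed state. Otherwise, if block $n-1$ was not free, recompute its end state from step 1. If it was free, find the $\hat\xi\in\mathcal X$ under whose play the agent's actions in block $n-1$ have the highest likelihood, and use the end state of $\hat\xi$.
\item In a free block, round this estimate to the nearest $\xi\in\mathcal X$, and use the play of the trajectory from $\xi$.
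\end{enumerate}
These rules consult only blocks $n-3,\dots,n$, so the agent has window $m$.

Two things can go wrong at the end of a free block with true end state $x$. The next block may be free, with an estimate different from $x$. Or it may begin locked on some $z$, which overwrites the state. We call the overwriting \emph{harmless} if $\sigma^z=e_a$ is pure and the new state is at least $x$ in every coordinate $j\ne a$. A wrong estimate, or an overwriting that is not harmless, is an \emph{accident}.

\begin{lemma}\label{lem:acc}
For suitable $\gamma$ and $A$, and large $L$, the following holds against every partner. Given any history at the start of a free block, the block ends in an accident with probability at most $\eta^2$.
\end{lemma}

\begin{proof}
The history determines the true start state $\xi$. Let $p_t$ be its play, and $p'_t$ the play of another $\xi'\in\mathcal X$. Consider
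\[
M=\prod_{t=1}^L\sqrt{\frac{p'_t(a_t)}{p_t(a_t)}}\;e^{H^2(p_t,p'_t)} .
\]
Each factor has conditional mean at most $(1-H^2)e^{H^2}\le1$, so $\E M\le1$. If $\xi'$ is at least as likely as $\xi$ and has a different end state, then $M\ge e^\Lambda$ by Lemma~\ref{lem:sep}(a). By Markov's inequality and a union bound, a wrong estimate has probability at most $|\mathcal X|e^{-\Lambda}$.

Now fix an admissible $z$. Let $a^z_t$ be the agent's actions in its schedule, and compute the trajectory from $\xi$ along the partner's actions in that schedule. The block agrees with $z$ with probability at most $\prod_tp_t(a_t^z)$.

Suppose $\sigma^z$ is not pure. By \eqref{eq:disc}, the second half of the block contains at least $cL$ disjoint pairs of consecutive stages with $a^z_t\ne a^z_{t+1}$. By \eqref{eq:slow}, all but $N$ of them satisfy $p_t(a^z_t)p_{t+1}(a^z_{t+1})\le\frac14+C\eta\le\frac12$. The product is at most $e^{-cL}$.

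Suppose $\sigma^z=e_a$. If the trajectory is not silent at $a$, Lemma~\ref{lem:sep}(b) gives
\[
\prod_tp_t(a)=\prod_t\big(1-H^2(p_t,e_a)\big)^2\le e^{-2\Lambda}.
\]
If it is silent at $a$, its end state is that of the trajectory from $e_a$. By monotonicity of \eqref{eq:queue}, this is at most $\bar x^z$ in every coordinate $j\ne a$, so the overwriting is harmless.

The total probability is at most $|\mathcal X|e^{-\Lambda}+|\Theta|(e^{-cL}+e^{-2\Lambda})$. At level 1, $\Lambda=c_0L$ and $\log|\mathcal X|\le C\gamma L$. At level 2, $\Lambda=c_0A\log L$ and $\log|\mathcal X|\le C\log L$. None of $c$, $C$, $c_0$ here depends on $\gamma$ or $A$. The total is therefore at most $\eta^2$ for small $\gamma$, respectively large $A$.
\end{proof}

\begin{theorem}\label{thm:two}
Let $\mathcal G$ have a finite type space and level 1 or 2. For all large $m$, the decode-then-continue agent has window $m$ and is $(\delta,C\eta,T)$-socially intelligent for all $\delta\in(0,1)$ and $T\ge\eta^{-2}\log(2/\delta)$. Here $\eta\le e^{-cm}$ at level 1, and $\eta\le Cm^{-3/2}\log m$ at level 2.
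\end{theorem}

\begin{proof}
Compatibility follows from Lemma~\ref{lem:lock}(a), and types of level 0 have regret at most $3L+D\le C/\eta$. Fix any other type and a pure strategy $u$. Let $Z$ be the number of accidents before stage $T$.

Set aside the first three blocks, and all spells whose $\sigma^z$ is not pure. By Lemma~\ref{lem:lock} there are at most $Z+1$ such spells, and the stages set aside contribute at most $3L+D(Z+1)$ to $\sum_t\ip{g_t}{u-p_t}$. Cut the remaining stages at the accidents, obtaining at most $2Z+2$ intervals. On these, write
\[
\ip{g_t}{u-p_t}=\ip{g_t}{u-x_t}+\ip{g_t}{x_t-p_t}.
\]

\emph{The learner's regret.} Within an interval the state follows $U$, except for roundings and harmless overwritings at block boundaries. A rounding changes $B(u,x)$ by at most $C\eta^2$. A harmless overwriting increases it by at most $ND^2\eta^2/2$, by \eqref{eq:breg} and \eqref{eq:canon}. Telescoping \eqref{eq:md} on each interval bounds the sum of the first terms by $C\eta T+C(Z+1)/\eta$.

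\emph{The cost of signalling.} In a block that is not free, the second term is zero at unlocked stages, and at most $C\eta$ at the remaining locked stages by \eqref{eq:canon}. In a free block, $\ip{g_t}{v_t-p_t}\le0$, because $F$ never lowers a payoff. This leaves the lifting at level 2, when the start state is near some $i$. Its cost is
\[
\sum_t\ip{g_t}{x_t-v_t}=\sum_{j\ne i}\ \sum_{t:\,j\text{ alive}}(\omega-x_{t,j})^+(g_{t,i}-g_{t,j}).
\]
Let $\varphi(s)=\frac12((\omega-s)^+)^2$. At every stage at which $j$ is alive, except possibly the last, \eqref{eq:queue} gives $\eta(g_{t,i}-g_{t,j})=x_{t,j}-x_{t+1,j}$. By convexity, the corresponding term is
\[
\frac{\varphi'(x_{t,j})(x_{t+1,j}-x_{t,j})}{\eta}\le\frac{\varphi(x_{t+1,j})-\varphi(x_{t,j})}{\eta}.
\]
These terms telescope, and the last stage costs at most $\omega$. The cost in a block, or in an initial part of one, is thus at most $N(\omega^2/(2\eta)+\omega)$. This is at most $C\eta L$, since $\omega^2=A^2\eta^2L$.

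As $L\le1/\eta$, we have shown that on every path of play, and for every $u$,
\[
\sum_{t\le T}\ip{g_t}{u-p_t}\le C\eta T+C(Z+1)/\eta .
\]
Lemma~\ref{lem:acc} gives $\E e^Z\le e^{2\eta^2T}$, so $Z\le2\eta^2T+\log(2/\delta)$ with probability at least $1-\delta/2$. By Azuma's inequality, $\sum_t\ip{g_t}{p_t-e_{a_t}}\le\sqrt{2T\log(2/\delta)}$ with probability at least $1-\delta/2$. When both hold,
\[
R_T\le C\big(\eta T+\eta^{-1}\log(2/\delta)\big)\le C\eta T.\qedhere
\]
\end{proof}

\section{Conclusion}

In two-player matrix games with finitely many types, an agent that knows the stage number can remain approximately socially intelligent over arbitrarily long interactions with a fixed window. How small its error can be depends on the redundancy of its actions, and there are four possible regimes. At levels 1 and 2 our agents use choices that cost nothing in payoff, such as the choice between paraphrases, to remember their partner. A training objective that scores each reply only by its immediate payoff gives no credit for using this freedom.

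Several questions remain. The bounds at level 2 differ by a factor $\log m$, and levels 1 and 2 rely on exact payoff relations. Our upper bounds use the stage number, and their constants depend on the games. The agents we construct stay consistent after a convention is broken, but need not restore it. Finally, we have not shown that any practical training procedure finds such agents.

\end{document}
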